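# Small Step-Size Stability of Consensus-Based Distributed LMS: The Exact Range of Gain Scalings for Ergodic Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed least mean-square (D-LMS) algorithm of Schizas, Mateos, and Giannakis is analyzed on a connected network, with step-size $\mu$ and consensus gain $\kappa\mu^{1-\gamma}$. Regressors are jointly stationary and ergodic, and may be unbounded. Suppose that they have $2q$ finite moments, $q\ge1$, and that the sum of their covariance matrices is positive definite. D-LMS is shown to be almost surely exponentially stable for all small $\mu$ if $-q\le\gamma<1$, or if $\gamma=1$ and $\kappa$ is below an explicit threshold. Its errors then remain bounded in probability under observation and link noise obeying a logarithmic moment condition. None of the conditions on excitation, $q$, $\gamma$, and $\kappa$ can be relaxed for this class of regressors. In particular, for $\gamma<-q$ there are regressors that make the network diverge at every small step-size, although each sensor alone would converge. The original theorem required full-rank covariances at all sensors, $0<\gamma<1$, and large $\kappa$. For white noise independent of the regressors, and under an observability condition, the new tuning $\gamma=-1$ gives steady-state errors of order $\sqrt\mu$ in probability. For $0\le\gamma<1$, Gaussian link noise leaves an error that does not vanish with $\mu$.**

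***Index Terms*—Distributed estimation, ergodic regressors, LMS algorithm, Lyapunov exponent, noisy links.**

## I. Introduction

Sensors that cooperate to estimate a parameter from streaming data must set two gains. One weights each new observation, and the other weights disagreement with neighbors. In the D-LMS algorithm of [1], disagreement is also accumulated in Lagrange multipliers. The network thus behaves as a set of coupled oscillators whose damping is supplied partly by the data. Regressors drawn from delay lines or autoregressive sources are correlated in time, so this damping can be weak, or excessive, over long stretches.

For a single LMS filter, realization-wise stability with stationary ergodic regressors is treated in [2]. Recently, [3] proved pathwise contraction under a finite second moment. It also showed that persistent large regressors can leave the stationary error without any finite moment, which makes boundedness in probability the natural goal. Consensus and diffusion schemes without multipliers were studied for correlated regressors in [4], [5]. A cooperative excitation condition for normalized consensus filters appears in [6], and is extended to compressed links in [7].

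Less is known when multipliers are present. The mean-square analyses in [8], [9] rely on temporally independent regressors, with [9] allowing rank-deficient sensors. For fixed deterministic costs, D-LMS takes the form of EXTRA [10], whose linear convergence up to the optimal step-size bound is proved in [11]. For dependent unbounded regressors, the strongest D-LMS result we know of is still [1, Proposition 1]. With consensus gain $\kappa\mu^{1-\gamma}$, it asserts boundedness in probability for small $\mu$. It requires a full-rank covariance at every sensor, $0<\gamma<1$, and $\kappa$ above a network-dependent level.

The present paper determines exactly which of these tunings are safe at small step-sizes. For stationary ergodic regressors with $2q$ moments, $q\ge 1$, collective excitation suffices, and the admissible exponents are $-q\le\gamma\le1$. The constant $\kappa$ is restricted only at $\gamma=1$. Counterexamples show that these conditions are sharp on every connected network. The negative exponents also matter for performance. Under white noise independent of the regressors and an observability condition, tunings with $-1\le\gamma<0$ make the error due to link noise vanish with $\mu$, at no loss in the order of the convergence rate.

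Two tools are borrowed. The quadratic energy used below is that of [11]. The passage from observability of an undamped system to decay of the damped one follows [12], [13]. What is new is a contraction estimate uniform in both gains, its exact balance against the regressor tails, and the matching instability construction.

Section II states the model, and Section III develops the error system. Stability, its limits, and the steady-state error are treated in Sections IV-A, IV-B, and IV-C. Section V concludes, and proofs are collected in the Appendix.

*Notation:* $\|\cdot\|$ is the 2-norm, and $\|\mathbf y\|_{\mathbf M}^2:=\mathbf y^T\mathbf M\mathbf y$. For $\mathbf A\succeq\mathbf 0$, $\mathbf A^{\dagger/2}$ is the square root of the pseudoinverse, and $\lambda^+(\mathbf A)$ is the smallest positive eigenvalue. Indicators are written $1_{\mathcal G}$, and $\log^+u:=\max(\log u,0)$. Positive constants $c,C$ may change from line to line. They may depend on the network, the data distribution, and the fixed parameters $\kappa,\gamma,q,\delta$, but not on $\mu$, $\alpha$, or $t$.

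## II. Preliminaries and Problem Statement

Consider $J\ge2$ sensors with symmetric links. The neighborhood $\mathcal N_j$ of sensor $j$ contains $j$. A subset $\mathcal B$ of the sensors act as bridges, and $\mathcal B_j:=\mathcal N_j\cap\mathcal B$. Sensor $j$ acquires a regressor $\mathbf h_j(t)\in\mathbb R^p$ and an observation $x_j(t)$.

a1) *The links with at least one endpoint in $\mathcal B$ connect all sensors.*

a2) *The observations obey $x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t)$.*

Every valid bridge set of a connected network in the sense of [1] satisfies a1). As in [1, Sec. IV], the step-size $\mu$ and the coefficients $\varepsilon_j,c_j$ are common to all sensors. Define the *consensus gain* $\alpha:=\mu\varepsilon_j^2c_j$, and divide the multipliers of [1] by $\varepsilon_jc_j$. The D-LMS recursions [1, (14)–(16)] become

$$\boldsymbol\nu_j^b(t)=\boldsymbol\nu_j^b(t-1)+\mathbf s_j(t)-\bar{\mathbf s}_b(t)-\boldsymbol\eta_j^b(t)\tag{1}$$

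$$\begin{aligned}\mathbf s_j(t+1)={}&\mathbf s_j(t)+2\mu\mathbf h_j(t+1)\big[x_j(t+1)-\mathbf h_j^T(t+1)\mathbf s_j(t)\big]\\&-\alpha\sum_{b\in\mathcal B_j}\big[\boldsymbol\nu_j^b(t)+\mathbf s_j(t)-\bar{\mathbf s}_b(t)-\boldsymbol\eta_j^b(t)\big]\end{aligned}\tag{2}$$

$$\bar{\mathbf s}_b(t+1)=\frac1{|\mathcal N_b|}\sum_{j\in\mathcal N_b}\big[\boldsymbol\nu_j^b(t)+\mathbf s_j(t+1)+\bar{\boldsymbol\eta}_b^j(t+1)\big].\tag{3}$$

Here $\boldsymbol\eta_j^b$ and $\bar{\boldsymbol\eta}_b^j$ are link noises, equal to zero for $j=b$. Initial values are arbitrary and deterministic. The tunings of interest are

$$\alpha=\kappa\mu^{1-\gamma},\qquad\kappa>0,\quad\gamma\in\mathbb R,\tag{4}$$

where $\kappa$ equals $c_1/2$ in the notation of [1].

Let $\chi(t):=\max_j\|\mathbf h_j(t)\|^2$ and $\mathbf R_j:=E[\mathbf h_j(t)\mathbf h_j^T(t)]$. Collect all observation and link noises at time $t$ in $\mathbf n(t)$.

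a3) *The regressors are jointly strictly stationary and ergodic, with $E[\chi(t)]<\infty$.*

a4) *The network is collectively excited: $\sum_j\mathbf R_j\succ\mathbf 0$.*

a5) *The noise satisfies $\int_0^\infty\sup_t\Pr[\log^+\|\mathbf n(t)\|>u]\,du<\infty$.*

For identically distributed noise, a5) means $E[\log^+\|\mathbf n(t)\|]<\infty$. By Markov's inequality, it also follows from the first-moment bound assumed in [1]. It requires neither independence nor zero mean. The regressors are extended to negative times by stationarity.

A sequence $\mathbf y(t)$ is *weakly stochastically bounded* (WSB) [2] if

$$\lim_{u\to\infty}\sup_{t\ge0}\Pr[\|\mathbf y(t)\|\ge u]=0.\tag{5}$$

## III. The D-LMS Error System

### A. State-Space Form

Stack the errors $\mathbf s_j(t)-\mathbf s_0$ in $\mathbf y(t)\in\mathbb R^{Jp}$. Stack the multipliers and link noises over the pairs $(j,b)$, $b\in\mathcal B_j$, in $\boldsymbol\nu(t)$, $\boldsymbol\eta(t)$, and $\bar{\boldsymbol\eta}(t)$. Let $\mathbf P$ copy the $j$th block of $\mathbf y$ to every pair $(j,b)$. Let $\mathbf Q$ be the orthogonal projector that averages over $j\in\mathcal N_b$ for each $b$. Set

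$$\mathbf D:=(\mathbf I-\mathbf Q)\mathbf P,\qquad\mathbf A:=\mathbf D^T\mathbf D,\qquad\mathbf K:=(\alpha\mathbf A)^{1/2}.$$

Matrix $\mathbf A$ is the Laplacian in [1, (20)]. Under a1), its null space consists of the consensus vectors $\mathbf 1_J\otimes\mathbf v$.

Define $\mathbf R(t):=\mathrm{bdiag}\{\mathbf h_j(t)\mathbf h_j^T(t)\}$, $\mathbf R:=E[\mathbf R(t)]$, and $\mathbf H(t):=2\mu\mathbf R(t)$. The state is

$$\mathbf z(t):=(\mathbf y(t),\mathbf w(t))\in\mathcal Z:=\mathbb R^{Jp}\times\mathrm{range}(\mathbf A),\qquad\mathbf w(t):=\sqrt\alpha\,\mathbf A^{\dagger/2}\mathbf D^T\boldsymbol\nu(t).$$

**Lemma 1:** *Under a2), for any initialization and $t\ge3$,*

$$\mathbf z(t)=\mathbf\Phi(t)\mathbf z(t-1)+\boldsymbol\xi(t),\qquad\mathbf\Phi(t):=\mathbf T-\mathbf L\mathbf H(t)[\mathbf I\ \ \mathbf 0],\tag{6}$$

*where*

$$\mathbf T:=\begin{bmatrix}\mathbf I-\alpha\mathbf A&-\mathbf K\\\mathbf K(\mathbf I-\alpha\mathbf A)&\mathbf I-\alpha\mathbf A\end{bmatrix},\qquad\mathbf L:=\begin{bmatrix}\mathbf I\\\mathbf K\end{bmatrix}.$$

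*With $\boldsymbol\zeta(t):=\mathbf Q(\boldsymbol\eta(t)+\bar{\boldsymbol\eta}(t))$, the input is*

$$\begin{aligned}\boldsymbol\xi(t)&:=\mathbf L\mathbf f(t)-\big(\mathbf 0,\ \sqrt\alpha\,\mathbf A^{\dagger/2}\mathbf D^T\boldsymbol\eta(t)\big),\\\mathbf f(t)&:=2\mu\,\mathrm{col}\{\mathbf h_j(t)\epsilon_j(t)\}+\alpha\mathbf D^T\boldsymbol\eta(t-1)+\alpha\mathbf P^T\big(2\boldsymbol\zeta(t-1)-\boldsymbol\zeta(t-2)\big).\end{aligned}\tag{7}$$

*Without noise, every $\mathbf z(0)\in\mathcal Z$ arises from an initialization for which (6) holds from $t=1$.*

Write $\mathbf\Phi(s:t):=\mathbf\Phi(t)\cdots\mathbf\Phi(s)$, regarded as an operator on $\mathcal Z$. We use the subadditive ergodic theorem [15] in the following form. For stationary ergodic matrices with $E[\log^+\|\mathbf\Phi(1)\|]<\infty$, both $n^{-1}\log\|\mathbf\Phi(1:n)\|$ and $n^{-1}\log\|\mathbf\Phi(1-n:0)\|$ converge almost surely (a.s.) to

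$$\Lambda:=\inf_{N\ge1}N^{-1}E[\log\|\mathbf\Phi(1:N)\|].\tag{8}$$

This Lyapunov exponent is the same for all operator norms. D-LMS is *a.s. exponentially stable* when $\Lambda<0$.

Suppose that $\mathbf H(t)$ acts as a scalar $g$ on an eigenvector of $\mathbf A$ with eigenvalue $\lambda>0$, and put $k:=\alpha\lambda$. In the coordinates $(\sqrt k\,y,\ w-\sqrt k\,y)$, this mode has transition matrix and characteristic polynomial

$$\mathbf F(g):=\begin{bmatrix}1-g-2k&-k\\1&1\end{bmatrix},\qquad\pi(u)=(u-1)^2+(g+2k)(u-1)+k.\tag{9}$$

The modes that the data never reach form the subspace

$$\mathcal U:=\bigcap_{i\ge0}\ker(\mathbf R\mathbf A^i).$$

It is trivial if every $\mathbf R_j\succ\mathbf 0$. In general, $\mathcal U$ and $\mathcal U^\perp$ are $\mathbf A$-invariant. Since $\mathcal U\subseteq\ker\mathbf R$, the symmetric matrix $\mathbf H(t)$ a.s. annihilates $\mathcal U$ and preserves $\mathcal U^\perp$. Under a4), $\mathcal U$ contains no nonzero consensus vector, so $\mathcal U\subseteq\mathrm{range}(\mathbf A)$. Hence $\mathcal Z$ splits into the $\mathbf\Phi(t)$-invariant subspaces

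$$\mathcal Z_o:=\mathcal U^\perp\times(\mathcal U^\perp\cap\mathrm{range}(\mathbf A))\qquad\text{and}\qquad\mathcal U\times\mathcal U.$$

On the second one, $\mathbf\Phi(t)=\mathbf T$.

### B. Dissipation and Contraction

Fix $\delta\in(0,1/2)$, and suppose that

$$\tfrac34\alpha\lambda_{\max}(\mathbf A)\le1-2\delta.\tag{10}$$

Call time $t$ *calm* if $\mu\chi(t)+\tfrac34\alpha\lambda_{\max}(\mathbf A)\le1-\delta$. Following [11, Lemma 4.3], introduce the energy

$$\|\mathbf z\|_V^2:=\|\mathbf y\|^2_{\mathbf I-\alpha\mathbf A/2}+\|\mathbf w\|^2.$$

By (10), $\|\mathbf z\|^2/3\le\|\mathbf z\|_V^2\le\|\mathbf z\|^2$.

**Lemma 2:** *Assume (10), and let $\mathbf z'=(\mathbf y',\mathbf w')=\mathbf\Phi(t)\mathbf z$. If $t$ is calm, then*

$$\|\mathbf z\|_V^2-\|\mathbf z'\|_V^2\ge\delta^2\Big(\|\mathbf y\|^2_{\mathbf H(t)}+\|\mathbf y'-\mathbf y\|^2+\|\mathbf y'+\mathbf y\|^2_{\alpha\mathbf A}\Big).\tag{11}$$

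*Moreover, $\|\mathbf T\|_V\le1$, and $\|\mathbf\Phi(t)\|_V\le1+5\mu\chi(t)$ at all times.*

Calm times therefore never add energy. The next lemma quantifies how much they remove, and charges a penalty for every other time. Define

$$r:=\frac{\mu\alpha}{\alpha+\mu^2},\qquad\beta(t):=\big[1+\log(1+5\mu\chi(t))\big]1_{\{t\text{ is not calm}\}}.$$

**Lemma 3:** *Under a1), a3), and a4), there is $c_0>0$, depending only on $\delta$, the network, and the regressor distribution, with the following property. For each $\alpha>0$ obeying (10), there are an integer $N$ and an event $\mathcal G$, determined by the regressors at times $1,\dots,N$, with $\Pr[\mathcal G]\ge1/2$. For every $\mu>0$, they satisfy $\theta:=c_0Nr\le1$ and*

$$\log\big\|\mathbf\Phi(1:N)|_{\mathcal Z_o}\big\|_V\le-\theta1_{\mathcal G}+\sum_{t=1}^N\beta(t)\quad\text{a.s.}\tag{12}$$

*Furthermore, $\Pr[\mathcal G]\to1$ as $\alpha\to0$.*

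Taking expectations and using (8), the Lyapunov exponent on $\mathcal Z_o$ obeys

$$\Lambda_o\le-\frac{c_0}2\,\frac{\mu\alpha}{\alpha+\mu^2}+E[\beta(1)].\tag{13}$$

## IV. Stability and Performance Analysis

### A. Stability Analysis

A negative exponent yields boundedness by the usual argument for random affine recursions; cf. [2], [16].

**Lemma 4:** *Under a2), a3), and a5), if $\Lambda<0$, then $\mathbf y(t)$ and the local multiplier sums $\sum_{b\in\mathcal B_j}\boldsymbol\nu_j^b(t)$ are WSB for any initialization.*

Comparing the two terms of (13) gives the main result.

**Proposition 1:** *Let a1)–a4) hold, and let $E[\chi^q(t)]<\infty$ for some real $q\ge1$. Choose $\alpha$ as in (4), with*

$$-q\le\gamma<1,\qquad\text{or}\qquad\gamma=1\ \text{ and }\ \kappa<\frac4{3\lambda_{\max}(\mathbf A)}.\tag{14}$$

*Then there exist $\mu_0,c>0$ such that, for all $\mu\in(0,\mu_0)$ and any initialization:*

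*i) $\Lambda<0$. In the absence of noise, all local estimates converge to $\mathbf s_0$ exponentially fast, a.s.*

*ii) If $\gamma\ge0$ or $\mathcal U=\{\mathbf 0\}$, then $\Lambda\le-c\,\mu^{\max(1,-\gamma)}$.*

*iii) Under a5), the estimation errors and the local multiplier sums are WSB.*

Finite variance alone thus covers all $\gamma\in[-1,1)$. Regressors with moments of all orders, such as Gaussian ones, allow every $\gamma<1$. For bounded regressors the second term of (13) can be made zero, and no small step-size limit is needed.

**Corollary 1:** *Under a1)–a4), if $\chi(t)\le\bar\chi$ a.s. and $\mu\bar\chi+\tfrac34\alpha\lambda_{\max}(\mathbf A)<1$, then $\Lambda<0$.*

This is the counterpart, for random time-varying regressors, of the deterministic bound in [11].

*Remark 1 (Comparison With [1]):* Proposition 1 and Corollary 1 of [1] assume $\mathbf R_j\succ\mathbf 0$ for all $j$, $0<\gamma<1$, and $\kappa\lambda^+(\mathbf A)>2$. They also assume finite noise means and a constraint on the initial multipliers. Both follow from the case $q=1$ above. The fixed penalty $\gamma=0$, used in the simulations of [1, Sec. III-C], is now covered too.

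The present proof does not rely on [1, Lemma 6], whose proof assigns the mean transition matrix a spectral radius $1-b_1\mu^{1-\gamma}+b_2\mu$ with a constant $b_1>0$. That expression cannot hold for small $\mu$. When all $\mathbf R_j$ coincide, a consensus vector has eigenvalue $1-2\mu\lambda_{\min}(\mathbf R_1)$.

### B. Limits of Stability

The conditions of Proposition 1 are necessary in the following sense.

**Proposition 2:** *Fix any network satisfying a1).*

*i) If a3) holds and a4) fails, then $\Lambda\ge0$ for all $\mu,\alpha>0$.*

*ii) Let $q\ge1$, and let $(\gamma,\kappa)$ violate (14). There are scalar, zero-mean, stationary ergodic regressors, common to all sensors, with $\chi(t)\ge1$ and $E[\chi^q(t)]<\infty$, such that $\Lambda>0$ for all sufficiently small $\mu$.*

*iii) Let $0<q<1$. There are regressors with the properties listed in ii) such that $\Lambda>0$ along a sequence $\mu_n\to0$, whatever the value of $\alpha$.*

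*Whenever $\Lambda>0$ in ii) or iii), some initialization gives estimation errors that are not WSB, even without noise.*

Together, Propositions 1 and 2 give a complete criterion. *Tuning (4) is a.s. exponentially stable at all small step-sizes, for every collectively exciting stationary ergodic regressor process with $2q$ finite moments, if and only if $q\ge1$ and (14) holds.* The step-size threshold may depend on the process.

*Remark 2 (Instability Caused by Weak Coupling):* In the example for $\gamma<-q$, each sensor running LMS alone has exponent $E[\log|1-2\mu\chi(t)|]$. This is negative for small $\mu$, by Fatou's lemma and the bound $\log|1-2\mu\chi|\le2\mu\chi$. An isolated filter forgets a burst of large regressors at a rate of order $\mu$. In D-LMS, the burst is also stored in the multipliers, which forget at the slower rate $\alpha/\mu$.

### C. Performance Analysis

The WSB property says nothing about the size of the error. To quantify it, let $\boldsymbol\epsilon(t)$ collect the observation noises, and assume the following.

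a6) *The noise is independent of the regressors. Each of $\boldsymbol\epsilon(t)$, $\boldsymbol\eta(t)$, and $\bar{\boldsymbol\eta}(t)$ is zero-mean and temporally uncorrelated. Also, $E[\|\boldsymbol\epsilon(t)\|^2]\le\sigma_\epsilon^2$ and $E[\|\boldsymbol\eta(t)\|^2+\|\bar{\boldsymbol\eta}(t)\|^2]\le\sigma_\eta^2$, with $\sigma_\epsilon^2+\sigma_\eta^2>0$.*

**Proposition 3:** *Let a1)–a4) and a6) hold, with $\alpha$ as in (4).*

*i) If $\mathcal U=\{\mathbf 0\}$ and $-1\le\gamma<1$, there is $C$ such that, for every $u>0$,*

$$\limsup_{\mu\to0}\limsup_{t\to\infty}\Pr\Big[\|\mathbf y(t)\|^2>u\big(\mu\sigma_\epsilon^2+\mu^{-\gamma}\sigma_\eta^2\big)\Big]\le\frac Cu.\tag{15}$$

*ii) Let $-1<\gamma<1$. Suppose that $\boldsymbol\eta(t)$ is i.i.d. Gaussian, independent of all other data, with positive definite covariance on the pairs $j\ne b$. Then there is $c>0$ such that, for all small $\mu$,*

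$$\liminf_{t\to\infty}\Pr\big[\|\mathbf y(t)\|^2\ge c\min(1,\mu^{-\gamma})\big]\ge\frac14.\tag{16}$$

*Remark 3 (Choice of the Consensus Gain):* By (16), Gaussian link noise leaves an error floor for all $0\le\gamma<1$, and hence for every tuning covered in [1]. When $\mathcal U=\{\mathbf 0\}$, the choice $\alpha=\kappa\mu^2$ instead gives errors of order $\sqrt\mu$ in probability, together with $\Lambda\le-c\mu$. These are the orders of centralized LMS. Among the tunings (4), it is also the weakest coupling that is safe for all finite-variance regressors. Reducing consensus weights to combat link noise is a known idea in the setting of decreasing gains [14]. The effect of link noise on D-LMS was quantified under independence assumptions in [8].

## V. Concluding Remarks

For stationary ergodic regressors, the small step-size stability of D-LMS was reduced to a balance between two rates. Dissipation acts at a rate of order $\min(\mu,\alpha/\mu)$. Large regressors inject energy at a rate $o(\mu^q)$ when $2q$ moments exist. This balance gave the exact range of exponents $-q\le\gamma\le1$ under collective excitation, with an explicit limit on $\kappa$ at $\gamma=1$. Under a6) and observability, the range includes a tuning for which link noise no longer degrades the order of the error.

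The threshold $\mu_0$ is not explicit for unbounded regressors, since it depends on how quickly their time averages converge. Sensor-dependent gains and time-varying parameters were not considered.

## Appendix

### A. Proof of Lemma 1

For $t\ge1$, (3) shows that the vector with blocks $\bar{\mathbf s}_b(t)-\mathbf s_0$, indexed by $(j,b)$, equals $\mathbf Q[\boldsymbol\nu(t-1)+\mathbf P\mathbf y(t)+\bar{\boldsymbol\eta}(t)]$. Substitution in (1) gives

$$\boldsymbol\nu(t)=(\mathbf I-\mathbf Q)\boldsymbol\nu(t-1)+\mathbf D\mathbf y(t)-\mathbf Q\bar{\boldsymbol\eta}(t)-\boldsymbol\eta(t).$$

Since $\mathbf Q\mathbf D=\mathbf 0$, it follows that

$$\mathbf Q\boldsymbol\nu(t)=-\boldsymbol\zeta(t),\qquad\mathbf D^T\boldsymbol\nu(t)=\mathbf D^T\boldsymbol\nu(t-1)+\mathbf A\mathbf y(t)-\mathbf D^T\boldsymbol\eta(t).\tag{17}$$

The summand in the last term of (2) is $2\boldsymbol\nu_j^b(t)-\boldsymbol\nu_j^b(t-1)$. Using $\mathbf P^T=\mathbf D^T+\mathbf P^T\mathbf Q$ and (17), for $t\ge2$,

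$$\mathbf P^T(2\boldsymbol\nu(t)-\boldsymbol\nu(t-1))=\mathbf D^T\boldsymbol\nu(t)+\mathbf A\mathbf y(t)-\mathbf D^T\boldsymbol\eta(t)-\mathbf P^T(2\boldsymbol\zeta(t)-\boldsymbol\zeta(t-1)).$$

Also $\alpha\mathbf D^T\boldsymbol\nu(t)=\mathbf K\mathbf w(t)$, because $\mathrm{range}(\mathbf D^T)=\mathrm{range}(\mathbf A)$. Hence a2), (2), and (17) yield

$$\begin{aligned}\mathbf y(t+1)&=(\mathbf I-\mathbf H(t+1)-\alpha\mathbf A)\mathbf y(t)-\mathbf K\mathbf w(t)+\mathbf f(t+1),\\\mathbf w(t+1)&=\mathbf w(t)+\mathbf K\mathbf y(t+1)-\sqrt\alpha\,\mathbf A^{\dagger/2}\mathbf D^T\boldsymbol\eta(t+1),\end{aligned}\tag{18}$$

which is (6).

Without noise, take $\boldsymbol\nu(-1)\in\mathrm{range}(\mathbf D)$, and let $\bar{\mathbf s}_b(0)$ be the average of $\mathbf s_j(0)$ over $\mathcal N_b$. Then $\mathbf Q\boldsymbol\nu(-1)=\mathbf 0$ and (17) holds at $t=0$, so (18) holds for all $t\ge0$. For any $\mathbf y(0)$, the vector $\mathbf D^T\boldsymbol\nu(-1)$, and therefore $\mathbf w(0)$, can be any element of $\mathrm{range}(\mathbf A)$. □

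### B. Proof of Lemma 2

Write $\mathbf H=\mathbf H(t)$, $\mathbf d:=\mathbf y'-\mathbf y$, and $\mathbf M:=\mathbf I-\tfrac34\alpha\mathbf A$. The noise-free form of (18) gives $\mathbf K\mathbf w=-\mathbf d-\mathbf H\mathbf y-\alpha\mathbf A\mathbf y$ and $\mathbf w'=\mathbf w+\mathbf K\mathbf y'$. Thus

$$\|\mathbf w'\|^2-\|\mathbf w\|^2=-2(\mathbf d+\mathbf H\mathbf y+\alpha\mathbf A\mathbf y)^T\mathbf y'+\|\mathbf y'\|^2_{\alpha\mathbf A}.$$

Combine this with $\|\mathbf y'\|^2-\|\mathbf y\|^2=2\mathbf d^T\mathbf y'-\|\mathbf d\|^2$ and with the identity

$$\tfrac12\|\mathbf y\|_{\mathbf A}^2+\tfrac12\|\mathbf y'\|_{\mathbf A}^2-2\mathbf y^T\mathbf A\mathbf y'=\tfrac34\|\mathbf d\|_{\mathbf A}^2-\tfrac14\|\mathbf y+\mathbf y'\|_{\mathbf A}^2.$$

The result is

$$\|\mathbf z\|_V^2-\|\mathbf z'\|_V^2=\|\mathbf d\|_{\mathbf M}^2+\tfrac14\|\mathbf y+\mathbf y'\|^2_{\alpha\mathbf A}+2\|\mathbf y\|_{\mathbf H}^2+2\mathbf d^T\mathbf H\mathbf y.$$

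Setting $\mathbf H=\mathbf 0$ shows that $\|\mathbf T\|_V\le1$.

At a calm time, $\|\mathbf H\|=2\mu\chi(t)\le2(\lambda_{\min}(\mathbf M)-\delta)$, so $\mathbf H\preceq2(1-\delta)\mathbf M$. Therefore

$$2|\mathbf d^T\mathbf H\mathbf y|\le2\sqrt{2(1-\delta)}\,\|\mathbf y\|_{\mathbf H}\|\mathbf d\|_{\mathbf M}\le\sqrt{1-\delta}\,\big(2\|\mathbf y\|_{\mathbf H}^2+\|\mathbf d\|_{\mathbf M}^2\big).$$

Now (11) follows from $1-\sqrt{1-\delta}\ge\delta/2$ and $\mathbf M\succeq2\delta\mathbf I$.

Finally, $\|\mathbf L\mathbf v\|_V^2=\|\mathbf v\|^2_{\mathbf I+\alpha\mathbf A/2}\le\tfrac53\|\mathbf v\|^2$ and $\|\mathbf y\|^2\le3\|\mathbf z\|_V^2$. Hence $\|\mathbf\Phi(t)\|_V\le1+\sqrt5\|\mathbf H\|\le1+5\mu\chi(t)$. □

### C. Proof of Lemma 3

Let $\mathbf z(t)=\mathbf\Phi(1:t)\mathbf z(0)$ with $\mathbf z(0)\in\mathcal Z_o$, and put $\Delta:=\|\mathbf z(0)\|_V^2-\|\mathbf z(N)\|_V^2$. We will choose $N\le C/\sqrt\alpha$ and $\mathcal G$ so that

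$$\Delta\ge cNr\|\mathbf z(0)\|^2\quad\text{on }\mathcal G,\text{ if all of }1,\dots,N\text{ are calm}.\tag{19}$$

This suffices. Since $r\le\sqrt\alpha/2$, the product $Nr$ is bounded, so a small $c_0$ gives $\theta\le1$ and $2c_0\le c$. If all times are calm, (12) follows from (19) on $\mathcal G$, and from Lemma 2 off $\mathcal G$. If some time is not calm, Lemma 2 bounds the left side of (12) by $\sum_t\beta(t)-1\le\sum_t\beta(t)-\theta$.

*1) Small consensus gain:* Take $N:=\lceil\alpha^{-1/2}\rceil$, and define

$$\mathbf S:=\begin{bmatrix}\mathbf 0&-\mathbf A^{1/2}\\\mathbf A^{1/2}&\mathbf 0\end{bmatrix},\qquad\mathbf X(\tau):=[\mathbf I\ \ \mathbf 0]e^{\tau\mathbf S}=\big[\cos(\tau\mathbf A^{1/2})\ \ \ {-\sin(\tau\mathbf A^{1/2})}\big].$$

The matrix $e^{\sqrt\alpha\mathbf S}$ is orthogonal, and $\|\mathbf T-e^{\sqrt\alpha\mathbf S}\|\le C\alpha$. Hence $\|\mathbf T^t-e^{t\sqrt\alpha\mathbf S}\|\le(1+C\alpha)^t-1$. It follows that $\mathbf X_\alpha(t):=[\mathbf I\ \ \mathbf 0]\mathbf T^t$ satisfies

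$$\max_{0\le t\le N}\|\mathbf X_\alpha(t)-\mathbf X(t/N)\|\le C\sqrt\alpha.$$

Approximate $\mathbf X$ uniformly by step functions, and apply the ergodic theorem on each step. The approximation errors are controlled by $N^{-1}\sum_{t=1}^N\chi(t)$, which converges. As $\alpha\to0$, this gives

$$\mathbf\Gamma_\alpha:=\frac1N\sum_{t=0}^{N-1}\mathbf X_\alpha^T(t)\mathbf R(t+1)\mathbf X_\alpha(t)\longrightarrow\mathbf\Gamma:=\int_0^1\mathbf X^T(\tau)\mathbf R\mathbf X(\tau)\,d\tau\quad\text{a.s.}$$

The limit is positive definite on $\mathcal Z_o$. Indeed, if $\mathbf z=(\mathbf y,\mathbf w)\in\mathcal Z_o$ and $\mathbf z^T\mathbf\Gamma\mathbf z=0$, then $\mathbf R\mathbf X(\tau)\mathbf z=\mathbf 0$ on $[0,1]$. Differentiating at zero gives $\mathbf R\mathbf A^i\mathbf y=\mathbf R\mathbf A^i\mathbf A^{1/2}\mathbf w=\mathbf 0$ for all $i\ge0$. So $\mathbf y$ and $\mathbf A^{1/2}\mathbf w$ lie in both $\mathcal U$ and $\mathcal U^\perp$. As $\mathbf w\in\mathrm{range}(\mathbf A)$, we get $\mathbf z=\mathbf 0$.

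Let $\mathcal G$ be the event that $\mathbf\Gamma_\alpha\succeq\mathbf\Gamma/2$ on $\mathcal Z_o$ and $\sum_{t=1}^N\chi(t)\le2NE[\chi(1)]$. Then $\Pr[\mathcal G]\to1$. Fix $\alpha_0\in(0,1]$ so that $\Pr[\mathcal G]\ge1/2$ for $\alpha\le\alpha_0$.

Suppose that $\mathcal G$ occurs and all times are calm. Summing (11) gives $\sum_{t<N}\|\mathbf y(t)\|^2_{\mathbf H(t+1)}\le C\Delta$. Put $\Theta:=\sum_{t=1}^N\|\mathbf H(t)\|\le C\mu N$ and $\mathbf y^0(t):=\mathbf X_\alpha(t)\mathbf z(0)$. By (6),

$$\mathbf y(t)-\mathbf y^0(t)=-\sum_{s<t}\mathbf X_\alpha(t-1-s)\mathbf L\mathbf H(s+1)\mathbf y(s).$$

Powers of $\mathbf T$ are bounded by Lemma 2, and $\|\mathbf H\mathbf y\|\le\|\mathbf H\|^{1/2}\|\mathbf y\|_{\mathbf H}$. The Cauchy–Schwarz inequality therefore gives $\|\mathbf y(t)-\mathbf y^0(t)\|^2\le C\Theta\Delta$. Consequently,

$$c\mu N\|\mathbf z(0)\|^2\le2\mu N\,\mathbf z^T(0)\mathbf\Gamma_\alpha\mathbf z(0)=\sum_{t<N}\|\mathbf y^0(t)\|^2_{\mathbf H(t+1)}\le C(1+\Theta^2)\Delta.$$

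Since $N^2\le4/\alpha$, we have $\mu/(1+\mu^2N^2)\ge r/4$. This proves (19) for $\alpha\le\alpha_0$.

*2) Remaining gains:* Let $\alpha>\alpha_0$. By a4) and the ergodic theorem, there is a fixed $N$ for which

$$\mathcal G:=\Big\{\frac1N\sum_{t=1}^N\sum_j\mathbf h_j(t)\mathbf h_j^T(t)\succeq\frac12\sum_j\mathbf R_j\Big\}$$

has probability at least $1/2$. Suppose that $\mathcal G$ occurs and all times are calm, so that $\|\mathbf H(t)\|\le2$. Let $\mathbf y_c$ be the projection of $\mathbf y(0)$ onto $\ker\mathbf A$.

By (11), $\|\mathbf y(t)-\mathbf y(0)\|^2\le C\Delta$ for $t\le N$, and $\|\mathbf y(0)+\mathbf y(1)\|^2_{\alpha\mathbf A}\le C\Delta$. Hence $\|\mathbf y(0)\|^2_{\alpha\mathbf A}\le C\Delta$. Since $\alpha>\alpha_0$, it follows that $\|\mathbf y(t)-\mathbf y_c\|^2\le C\Delta$ for $t\le N$. The identity

$$\mathbf K\mathbf w(0)=\mathbf y(0)-\mathbf y(1)-\mathbf H(1)\mathbf y(0)-\alpha\mathbf A\mathbf y(0)$$

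then gives $\|\mathbf w(0)\|^2\le C\Delta$. Finally,

$$c\mu\|\mathbf y_c\|^2\le\sum_{t<N}\|\mathbf y_c\|^2_{\mathbf H(t+1)}\le\sum_{t<N}\Big(2\|\mathbf y(t)\|^2_{\mathbf H(t+1)}+4\|\mathbf y(t)-\mathbf y_c\|^2\Big)\le C\Delta.$$

Thus $\Delta\ge c\min(1,\mu)\|\mathbf z(0)\|^2$. This implies (19), because $N$ is fixed and $r\le\min(\mu,\sqrt\alpha/2)$. □

### D. Proof of Lemma 4

Choose $\omega>0$ with $\Lambda<-2\omega$. By the convergence of backward products to (8),

$$Y(t):=\sup_{n\ge0}e^{2\omega n}\|\mathbf\Phi(t-n+1:t)\|$$

is a.s. finite, and its distribution does not depend on $t$. Iterating (6) gives

$$\|\mathbf z(t)\|\le Y(t)\Big[\|\mathbf z(2)\|+\sum_{n=0}^{t-3}e^{-2\omega n}\|\boldsymbol\xi(t-n)\|\Big].$$

The tail condition in a5) is preserved under finite sums and products, by the union bound. It also holds for the regressors. By (7), the nonincreasing function $\varphi(u):=\sup_t\Pr[\log^+\|\boldsymbol\xi(t)\|>u]$ is therefore integrable.

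Outside an event of probability at most $\sum_{n\ge0}\varphi(u+\omega n)$, we have $\|\boldsymbol\xi(t-n)\|\le e^{u+\omega n}$ for all $0\le n\le t-3$. The sum in brackets is then at most $e^u/(1-e^{-\omega})$. The exceptional probability tends to zero as $u\to\infty$, uniformly in $t$. Hence $\mathbf z(t)$ is WSB. So is the vector of multiplier sums, which by (17) equals $\mathbf P^T\boldsymbol\nu(t)=\alpha^{-1}\mathbf K\mathbf w(t)-\mathbf P^T\boldsymbol\zeta(t)$ for $t\ge1$. □

### E. Proofs of Proposition 1 and Corollary 1

Under (14), there is a fixed $\delta$ for which (10) holds at all small $\mu$. A time that is not calm then has $\mu\chi(t)>\delta$. Since $1+\log(1+5u)\le Cu^q$ for $u>\delta$, dominated convergence gives

$$E[\beta(1)]\le C\mu^qE\big[\chi^q(1)1_{\{\chi(1)>\delta/\mu\}}\big]=o(\mu^q).\tag{20}$$

On the other hand, for $\mu\le1$,

$$r\ge\tfrac12\min(\mu,\kappa\mu^{-\gamma})\ge c\mu^{\max(1,-\gamma)}\ge c\mu^q.$$

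By (13), $\Lambda_o\le-c\mu^{\max(1,-\gamma)}$ for all small $\mu$.

On $\mathcal U\times\mathcal U$, the eigenvalues of $\mathbf T$ are roots of $\pi$ in (9) with $g=0$ and $0<k<4/3$. They lie inside the unit circle, because $\pi(1)=k>0$, $\pi(-1)=4-3k>0$, and $|\pi(0)|=|1-k|<1$. This proves i).

For $k\le1$, these roots have modulus $\sqrt{1-k}$. Their exponent is thus at most $-c\mu$ when $0\le\gamma<1$. When $\gamma=1$, they do not depend on $\mu$. This proves ii), and iii) follows from Lemma 4.

For Corollary 1, take $2\delta=1-\mu\bar\chi-\tfrac34\alpha\lambda_{\max}(\mathbf A)$. Then (10) holds and all times are calm, so (13) gives $\Lambda_o<0$. The subspace $\mathcal U\times\mathcal U$ is handled as above. □

### F. Proof of Proposition 2

If a4) fails, some $\mathbf v\ne\mathbf 0$ satisfies $\mathbf h_j^T(t)\mathbf v=0$ a.s. for all $j$. Then $(\mathbf 1_J\otimes\mathbf v,\mathbf 0)$ is fixed by every $\mathbf\Phi(t)$, which proves i).

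In the remaining cases, take $p=1$ and $h_j(t)=\pm\sqrt{\chi(t)}$. The signs are fair, i.i.d., independent of $\chi$, and common to all sensors. Then $\mathbf H(t)=g(t)\mathbf I$ with $g(t):=2\mu\chi(t)$, so the eigenmodes of $\mathbf A$ decouple. It suffices to find one mode with a positive exponent. Let $k:=\alpha\lambda_{\max}(\mathbf A)$.

*1) Strong coupling:* If $\gamma>1$, or if $\gamma=1$ and $\kappa\ge4/(3\lambda_{\max}(\mathbf A))$, then $k\ge4/3$ for small $\mu$. Take $\chi\equiv1$. Then $\pi(-1)=4-4\mu-3k<0$, so $\mathbf F(2\mu)$ has an eigenvalue below $-1$.

*2) Weak coupling:* Let $\varrho:=-\gamma>q\ge1$. Draw i.i.d. levels $a\ge2$ with $\Pr[a>u]=(u/2)^{-\varrho}$ for $u\ge2$, and put $\ell(a):=\lceil\log^2a\rceil$. Each level generates a block

$$\big(aU_1,\ aU_2,\ \underbrace{a,\dots,a}_{\ell(a)},\ aU_3,\ aU_4\big),$$

where all $U_i$ are independent and uniform on $[1/2,1]$. Let $\chi(t)$ be the stationary version of the concatenated blocks. That is, the block covering the origin is length-biased, and the origin is placed uniformly within it. This regenerative process is ergodic and does not depend on $\mu$. It satisfies $\chi\ge1$ and

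$$E[\chi^q]\le\frac{E[(\ell(a)+4)a^q]}{E[\ell(a)+4]}<\infty.$$

Put $\vartheta:=2k/\mu$, which is $O(\mu^\varrho)$. Take $\mu\le1/4$ small enough that $\vartheta\le\mu/2$. Three estimates are needed.

*First, small regressors contract slowly.* If $2\mu\le g\le1$, then $|1-g-2k|\le1-\mu$. Let $\mathbf u'=\mathbf F(g)\mathbf u$ with $|u_1|\le\vartheta|u_2|$. Then $|u_2'|\ge(1-\vartheta)|u_2|$, and

$$|u_1'|\le\big((1-\mu)\vartheta+k\big)|u_2|=(1-\mu/2)\vartheta|u_2|\le\vartheta|u_2'|.$$

The cone is thus invariant. Starting from $\mathbf u=(0,1)$, any product of $n$ such matrices has norm at least $(1-\vartheta)^n$.

*Second, constant runs contract slowly or expand.* For every $g\ge2\mu$, we have $\pi(1)>0$ and $\pi(1-\vartheta)\le\vartheta(\vartheta-3\mu/2)<0$. So $\mathbf F(g)$ has spectral radius at least $1-\vartheta$. If $g\ge8$, its spectral radius is at least $|\mathrm{trace}\,\mathbf F(g)|/2\ge3$. Therefore

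$$\log\|\mathbf F(g)^\ell\|\ge\ell\log(1-\vartheta)+\ell\,1_{\{g\ge8\}}.\tag{21}$$

*Third, two randomized steps prevent cancellation.* For $g\ge1$ and fixed nonzero $2\times2$ matrices $\mathbf X,\mathbf Y$, we claim that

$$E\big[\log\|\mathbf X\mathbf F(gU_2)\mathbf F(gU_1)\mathbf Y\|\big]\ge\log\|\mathbf X\|+\log\|\mathbf Y\|-C\log(1/k).\tag{22}$$

Testing against top singular vectors of $\mathbf X$ and $\mathbf Y$ reduces this to a lower bound on $E[\log|\psi|]$. Here $\psi:=\mathbf u^T\mathbf F(gU_2)\mathbf F(gU_1)\mathbf v$, and $\mathbf u,\mathbf v$ are unit vectors.

For $U$ uniform on $[1/2,1]$, there is an absolute constant $C$ such that

$$E[\log|b_0+b_1U|]\ge\log\max(|b_0|,|b_1|)-C.$$

To check this, normalize the maximum to one. If $|b_1|\le1/2$, then $|b_0+b_1U|\ge1/2$. Otherwise $|b_0+b_1U|\ge|U-u_0|/2$ for some real $u_0$, and $E[\log|U-u_0|]$ is bounded below uniformly in $u_0$.

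Since $\psi$ is affine in each of $U_1$ and $U_2$, two applications give $E[\log|\psi|]\ge\log m-2C$. Here $m$ is the largest modulus among its four coefficients. Up to sign, these are

$$g^2u_1v_1,\qquad g\big((1-2k)u_1+u_2\big)v_1,\qquad gu_1\big((1-2k)v_1-kv_2\big),\qquad\mathbf u^T\mathbf F(0)^2\mathbf v,$$

where

$$\mathbf F(0)^2=\begin{bmatrix}(1-2k)^2-k&-2k(1-k)\\2(1-k)&1-k\end{bmatrix}.$$

As $g\ge1$ and $k\le1/2$, we obtain in turn

$$|u_1v_1|\le m,\qquad|u_2v_1|\le2m,\qquad|u_1v_2|\le2m/k,\qquad|u_2v_2|\le20m.$$

These four numbers sum to at least one. Hence $m\ge k/14$, and (22) follows.

Now let $\mathbf\Pi_n$ be the product of the matrices $\mathbf F(g(t))$ over $n$ complete i.i.d. blocks. Call a block *large* if $2\mu a>1$. Condition on all levels and on the $U_i$ of the blocks that are not large. Apply (22) successively to the two randomized pairs in each large block. Each remaining factor is either a constant run, covered by (21), or a product covered by the first estimate. Averaging over the levels gives, for every $n$,

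$$\begin{aligned}\frac1nE[\log\|\mathbf\Pi_n\|]\ge{}&E[\ell(a)+4]\log(1-\vartheta)+E\big[\ell(a)1_{\{2\mu a\ge8\}}\big]-2C\log(1/k)\Pr[2\mu a>1]\\\ge{}&(\mu/2)^\varrho\log^2(4/\mu)-C'\mu^\varrho\log(1/\mu).\end{aligned}$$

The last expression is positive for all small $\mu$. The block matrices are i.i.d., with integrable $\log^+$ norm. By (8), $\lim_nn^{-1}\log\|\mathbf\Pi_n\|>0$ a.s.

The initial incomplete block contributes an a.s. invertible factor, since $\det\mathbf F(g)=1-g-k$ and $g(t)$ has a continuous distribution. The total length of $n$ blocks is asymptotic to $nE[\ell(a)+4]$. Hence $\Lambda>0$, which completes the proof of ii).

*3) Infinite variance:* Let $q<1$ and $a_n:=2^{n!}$. Take $\chi(t)$ i.i.d., with $p_n:=\Pr[\chi=a_n]$ proportional to $n^{-2}a_n^{-q}$. Then $E[\chi^q]<\infty$. The consensus mode has exponent $E[\log|1-2\mu\chi|]$, regardless of $\alpha$.

Set $\mu_n:=2/a_n$. Level $a_n$ contributes $p_n\log3$, and higher levels contribute positively. For large $n$, lower levels contribute at least $-8a_{n-1}/a_n=-8a_n^{1/n-1}$. This is $o(p_n)$ because $q<1$, so the exponent is positive. This proves iii).

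*4) Failure of WSB:* Suppose that the noise-free errors $\mathbf y(t)$ were WSB for every $\mathbf z(0)$ in a basis of $\mathcal Z$. By (18), so would be $\mathbf K\mathbf w(t)$, and hence $\mathbf z(t)$. Then $\|\mathbf\Phi(1:t)\|$ would be WSB. But it tends to infinity a.s. when $\Lambda>0$. □

### G. Proof of Proposition 3

*1) Upper bound:* Here $\mathcal Z_o=\mathcal Z$ and $r\ge c\mu$. Also $\alpha\to0$, and $E[\beta(1)]=o(\mu)$ by (20) with $q=1$.

Fix $t$, and cut the past into windows $(t-iN,t-(i-1)N]$, $i\ge1$, with $N$ from Lemma 3. Let $\mathcal G_i$ be the shifted copy of $\mathcal G$ for window $i$, and put

$$W_i:=\theta1_{\mathcal G_i^c}+\sum_{s\in\text{window }i}\beta(s).$$

The $W_i$ are stationary and nonnegative. The maximal ergodic inequality [17] states that $\Pr[\sup_mm^{-1}\sum_{i\le m}W_i>u]\le E[W_1]/u$. Thus the event

$$\mathcal E_t:=\Big\{\sum_{i\le m}W_i\le m\theta/2\ \text{ for all }m\ge1\Big\}$$

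satisfies

$$\Pr[\mathcal E_t^c]\le2\Pr[\mathcal G^c]+\frac{2E[\beta(1)]}{c_0r}\longrightarrow0\quad\text{as }\mu\to0,$$

uniformly in $t$. Write $n=mN+l$ with $0\le l<N$. Apply (12) to the $m$ full windows, and Lemma 2 to the remaining steps. On $\mathcal E_t$,

$$\log\|\mathbf\Phi(t-n+1:t)\|_V\le-m\theta+(m+1)\theta/2\le1-c_0rn/2.\tag{23}$$

By (7), $\boldsymbol\xi(s)$ is a sum of six terms. One has norm at most $C\mu\sqrt{\chi(s)}\,\|\boldsymbol\epsilon(s)\|$. The other five are fixed matrices of norm at most $C\sqrt\alpha$, applied to $\boldsymbol\eta(s)$, $\boldsymbol\eta(s-1)$, $\boldsymbol\eta(s-2)$, $\bar{\boldsymbol\eta}(s-1)$, and $\bar{\boldsymbol\eta}(s-2)$. Given the regressors, each of the six sequences is zero-mean and uncorrelated in $s$. Since $\mathcal E_t$ depends only on the regressors, (23) gives

$$E\Big[1_{\mathcal E_t}\Big\|\sum_{s=3}^t\mathbf\Phi(s+1:t)\boldsymbol\xi(s)\Big\|^2\Big]\le C\big(\mu^2\sigma_\epsilon^2+\alpha\sigma_\eta^2\big)\sum_{n\ge0}e^{-c_0rn}\le C\big(\mu\sigma_\epsilon^2+\mu^{-\gamma}\sigma_\eta^2\big).$$

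The transient $\mathbf\Phi(3:t)\mathbf z(2)$ tends to zero a.s., by Proposition 1. Markov's inequality now yields (15).

*2) Lower bound:* Let $\mathbf\Sigma$ be the covariance of $\boldsymbol\eta(t)$. Let $\mathbf v$ be a unit eigenvector of $\mathbf A$ with eigenvalue $\lambda>0$. The vector $\mathbf D\mathbf v$ is nonzero, and its blocks sum to zero over each $\mathcal N_b$. It therefore has a nonzero block with $j\ne b$, so $\mathbf\Sigma^{1/2}\mathbf D\mathbf v\ne\mathbf 0$.

Fix a small $\tau\in(0,1)$, and put $n:=\lfloor\tau/(\alpha+\mu)\rfloor$. Since $-1<\gamma<1$, we have $\alpha\to0$ and $n\sqrt\alpha\to\infty$ as $\mu\to0$. Let $t\ge n+3$. By Markov's inequality, the event

$$\mathcal F:=\Big\{\sum_{t-n<s\le t}\chi(s)\le2nE[\chi(1)]\Big\}$$

has probability at least $1/2$. With $\mathbf S$ as in Appendix C, $\|\mathbf\Phi(s)-e^{\sqrt\alpha\mathbf S}\|\le C(\alpha+\mu\chi(s))$. Because $e^{\sqrt\alpha\mathbf S}$ is orthogonal, on $\mathcal F$ we obtain

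$$\big\|\mathbf\Phi(t-m+1:t)-e^{m\sqrt\alpha\mathbf S}\big\|\le e^{Cn(\alpha+\mu)}-1\le C'\tau,\qquad0\le m\le n,$$

with $C'$ independent of $\tau$.

Condition on all data except $\boldsymbol\eta(t-m)$, $2\le m\le n$. Then $\mathbf v^T\mathbf y(t)$ is Gaussian. By (7), on $\mathcal F$ the row vector multiplying $\boldsymbol\eta(t-m)$ in it is

$$\sqrt\alpha\Big[\lambda^{-1/2}\sin\big(m\sqrt{\alpha\lambda}\big)(\mathbf D\mathbf v)^T+O(\tau+\sqrt\alpha)\Big].$$

Moreover, $n^{-1}\sum_{m=2}^n\sin^2(m\sqrt{\alpha\lambda})\to1/2$ as $\mu\to0$. For a sufficiently small fixed $\tau$ and all small $\mu$, the conditional variance is therefore at least $cn\alpha\ge c'\min(1,\mu^{-\gamma})$.

Whatever its mean, a Gaussian variable exceeds half its standard deviation in modulus with probability greater than $1/2$. Together with $\Pr[\mathcal F]\ge1/2$, this proves (16). □
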